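# A Small Network for Every Dictionary? Worst-Case Sparse Recovery at Full Spark Is Equivalent to Inverting Injective Circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Unfolded networks are trained for one fixed dictionary, in the hope that offline effort can overcome the coherence that defeats generic solvers. We ask whether a polynomial-size, finite-precision network exists for every integer dictionary in which sparse representations are unique. For worst-case integer signals, we prove that it does if and only if every injective Boolean circuit has a polynomial-size inverter. A positive answer would therefore give polynomial-size circuits for factoring. The equivalence holds even for $n\times m$ dictionaries of full spark with any fixed redundancy $m/n>1$, and for signals with only $n^{\epsilon}$ nonzeros, for any fixed $\epsilon\in(0,1/2]$. The proof embeds an arbitrary circuit in a dictionary by a deterministic polynomial-time construction. It also shows that the minimal $\ell_0$ norm is NP-hard to approximate within $m^{1-\epsilon}$. The hard signals are structured, and we make no claim about uniformly random supports.

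## 1 Introduction

We begin with the problem

$$\min_x \|x\|_0\quad\text{s.t.}\quad y=\Phi x, \tag{1}$$

where $\Phi$ is a known $n\times m$ dictionary and $\|x\|_0$ counts nonzero entries. We say that $\Phi$ has *full spark* if every $n$ of its columns are linearly independent. Any feasible vector with at most $n/2$ nonzeros is then the unique solution of (1). The usual efficient methods need much more than this, such as a small restricted isometry constant.

Networks unfolded from iterative solvers (Gregor and LeCun, 2010) offer a possible way around that requirement. Xin, Wang, Gao, and Wipf (2016) show that learned weights can remove a low-rank source of coherence, and they use layer-dependent weights to treat clustered dictionaries. For general dictionaries they propose training a deep support classifier on synthetic pairs, whose labels are correct under a spark condition alone. This leaves a basic question. *If the spark condition holds and training is free, does a small network that finds the support always exist?*

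Classical hardness results do not answer it. Problem (1) is NP-hard (Natarajan, 1995). It cannot be approximated within $2^{\log^{1-\epsilon}m}$ unless NP has quasi-polynomial algorithms (Arora et al., 1997; Amaldi and Kann, 1998). Factors of this form are also known for sparse null vectors (Bhattiprolu et al., 2025), and for nearest codewords when the code may be preprocessed (Bruck and Naor, 1990; Khot et al., 2014). Other lower bounds relate sparse regression to lattice problems (Gupte et al., 2024) or to restricted condition numbers (Lin et al., 2026). To our knowledge, none of these gives a fixed full-spark dictionary that is hard at a sparsity polynomially below the uniqueness limit. On the positive side, sparse prediction is tractable for arbitrary designs when the support is random (Chandrasekaran et al., 2025).

We answer the question by an equivalence with a standard complexity assumption. A nearly optimal inapproximability bound for (1) follows as a by-product. We recall that polynomial-factor hardness for closest vectors and nearest codewords was announced in 2026, by an algebraic argument. We have not been able to consult that line of work, so we claim no priority for the by-product.

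### 1.1 Paper Overview

Section 2 defines the model and states the main results. Section 3 shows how short, mutually consistent views can force the existence of one sparse global object. Section 4 applies this principle at a sequence of scales to build the dictionary. Section 5 concludes, and the proofs appear in the Appendix. Logarithms are in base two.

### 1.2 Summary of Contributions

- We embed every injective circuit in a full-spark dictionary of any fixed redundancy. Recovering $n^\epsilon$-sparse signals then inverts the circuit.
- We deduce that polynomial-size networks for worst-case recovery exist on all such dictionaries exactly when all injective circuits have polynomial-size inverters. In that event they also reach the uniqueness limit.
- We prove an exact local-to-global principle for sparse signed measures. It tolerates supports far larger than the number of local views, which is what permits the exponent $\epsilon$.

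## 2 From Trained Networks to Injective Circuits

### 2.1 Decoders

Write $|\Phi|$ for the bit length of an integer matrix.

**Definition 1 (Decoder).** A decoder for $\Phi$ on a finite set $\mathcal X\subset\mathbb Z^m$ is a Boolean circuit that maps the binary expansion of $\Phi x$ to the support of $x$, for every $x\in\mathcal X$.

The circuit may depend on $\Phi$ in any way, so training costs nothing. A network evaluated with polynomially many bit operations is a polynomial-size circuit, whatever its activations, gates, or recurrences. Conversely, ReLU units can extract the bits of an integer and simulate Boolean gates. Networks that rely on infinitely precise weights lie outside this model.

**Definition 2 (Injective Circuit).** A circuit with an acceptance wire computes a partial function $F$, defined on the accepted inputs. Its output string may be empty. The circuit is *injective* if $F$ is injective. An *inverter* is a circuit that maps $F(a)$ to $a$ for every accepted $a$.

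### 2.2 Main Results

Fix $\epsilon\in(0,1/2]$ and a rational $R>1$. Call an integer dictionary *admissible* if it has full spark and $n=\lceil m/R\rceil\ge4$. Let $\mathcal X_\epsilon$ consist of the vectors with at most $n^\epsilon$ nonzeros, each an integer in $[1,n^\epsilon]$.

**Theorem 3.** *A deterministic polynomial-time algorithm maps any circuit $F$ to an integer dictionary $\Phi$ and to circuits for two maps $x(\cdot)$ and $y(\cdot)$. If $F$ is injective, then $\Phi$ is admissible and every accepted input $a$ satisfies*

$$x(a)\in\mathcal X_\epsilon,\qquad \Phi\,x(a)=y(F(a)). \tag{2}$$

*In that case $a$ can be computed in polynomial time from $F(a)$ and the support of $x(a)$.*

**Theorem 4.** *The following statements are equivalent.*

*(a) Every admissible $\Phi$ has a decoder on $\mathcal X_\epsilon$ of size $|\Phi|^{O(1)}$.*

*(b) Whenever an integer matrix $\Phi$ has no nonzero $2k$-sparse null vector, it has a decoder of size $(|\Phi|+b)^{O(1)}$ on all $k$-sparse vectors with $b$-bit integer entries.*

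*(c) Every injective circuit of size $N$ has an inverter of size $N^{O(1)}$.*

**Corollary 5.**

*(a) Suppose there is an injective function that is one-way against polynomial-size circuits. Then there are admissible dictionaries, and efficiently samplable distributions on $\mathcal X_\epsilon$, for which every polynomial-size circuit finds the support with negligible probability.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm recovers every $x\in\mathcal X_\epsilon$ from $(\Phi,\Phi x)$ for every admissible $\Phi$.*

*(c) Over any fixed field, and for $\Phi$ and $y$ with entries in $\{0,\pm1\}$, it is NP-hard to distinguish two cases: $\Phi x=y$ has a binary solution with at most $m^\epsilon$ nonzeros, or it has no solution with at most $m^{1-\epsilon}$ nonzeros. The same holds for nonzero solutions of $\Phi x=0$.*

Several points help to interpret these statements.

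- Statement 4(c) gives polynomial-size circuits for factoring, because multiplying a sorted list of primes is injective. Its failure is the nonuniform form of the worst-case one-way function assumption of Grollmann and Selman (1988). By Theorem 4, no weaker assumption can refute 4(a).

- The sparsity cannot be lowered to $O(\log n)$. A random set of $n$ columns contains a given support of size $k\le n/2$ with probability at least $(2R)^{-k}$. Thus $O((2R)^k k\log m)$ linear solves cover all supports. Since $m\le Rn$, this is polynomial when $k=O(\log n)$.

- Large entries are not the source of the difficulty. Proposition 13 gives a version with entries in $\{0,\pm1\}$ and binary signals, in which any $m^{1-\epsilon}$ columns are independent.

- Applied to integer null vectors, Corollary 5(c) makes the shortest vector in a rank-$r$ lattice NP-hard to approximate within $r^{1/2-\epsilon}$. This lies just below the factor $O(\sqrt r)$ at which that problem enters coNP (Aharonov and Regev, 2005).

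## 3 Analysis using Local Views

A *measure* on a finite set is a function $\mu$ from that set to a field, which the reader may take to be $\mathbb R$. Its image under a map $\pi$ is $(\pi\mu)(\zeta)=\sum_{\pi(z)=\zeta}\mu(z)$. A signal $x$ will be a list of measures on small sets. Weights may cancel, and the following notion controls that cancellation.

**Definition 6 (Lossless Family).** Maps $\pi_1,\dots,\pi_s$ on a common domain are $(K,\eta)$-*lossless* if $s^{-1}\sum_i|\pi_i(A)|\ge(1-\eta)|A|$ whenever $|A|\le K$.

An element of $A$ is *isolated* by $\pi$ if no other element of $A$ has the same image. At least $2|\pi(A)|-|A|$ elements are isolated, and their weights cannot cancel. Hence a lossless family with $\eta<1/2$ satisfies

$$\|\mu\|_0\le K\ \text{ and }\ \pi_i\mu=0\text{ for all }i\quad\Longrightarrow\quad\mu=0. \tag{3}$$

This is the unique-neighbor argument for expander codes (Sipser and Spielman, 1996). Our families come from Guruswami, Umans, and Vadhan (2009), in the linear form noted by Cheraghchi (2010).

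**Lemma 7.** *Let $K\ge2$ and $0<\eta<1/2$.*

*(a) For integers $\ell,c\ge1$ there is a $(K,\eta)$-lossless family of $s$ linear maps $\mathbb F_2^\ell\to\mathbb F_2^e$, with*

$$2\ell\le s\le(2\ell\lceil\log K\rceil/\eta)^{c+1},\qquad e\le(1+1/c)\log K+\log s.$$

*Any $\ell$ of the maps are jointly injective. They can be computed in time $s^{O(1)}$.*

*(b) If $(\pi_i)$ is $(K,\eta)$-lossless, then the maps $(z_1,\dots,z_M)\mapsto(\pi_iz_1,\dots,\pi_iz_M)$ are $(K,2\eta\log K)$-lossless, for every $M$.*

*(c) From a $(K,\eta)$-lossless family of $s$ linear maps $\mathbb F_2^{2\tau}\to\mathbb F_2^e$ with $e\le\tau$, one can compute between $s/4$ and $s$ matrices $H_i\in\mathbb F_2^{\tau\times\tau}$ such that the maps $(\omega,\xi)\mapsto\omega+H_i\xi$ are $(K,4\eta)$-lossless. This takes time $(s2^\tau)^{O(1)}$.*

**Definition 8 (Scheme).** A scheme has a *source* $Z$, a set of *blocks*, and a set of *links*.

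- Block $v$ has a label space $Z_v$ and a linear map $\rho_v:Z\to Z_v$. All these spaces are over $\mathbb F_2$.
- A link from $u$ to $v\ne u$ is a linear map $\pi:Z_u\to Z_v$ with $\rho_v=\pi\rho_u$.

Its *size* is the number of blocks and links, and its *width* is $\max_v\dim Z_v$. A system of measures $\mu_v$ on the spaces $Z_v$ is *consistent* if $\mu_v=\pi\mu_u$ for every link. It is $\kappa$-*sparse* if every $\|\mu_v\|_0\le\kappa$. It is *induced* by a measure $\mu$ on $Z$ if every $\mu_v=\rho_v\mu$.

Consistent systems are close relatives of the super-assignments of Dinur et al. (2003). We want every sparse consistent system to be induced. The following structure ensures it.

**Definition 9 (Cube).** Fix $t\ge3$ and $1\le D\le s/2$. A cube assigns a label space to each *cell* $\sigma\in([s]\cup\{*\})^t$. It also assigns a linear map to each way of filling one star with a letter of $[s]$. Fillings on different axes commute, and two conditions hold.

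**(L)** The $s$ ways of filling any one star of any cell are $(K,1/(512D))$-lossless.

**(G)** Take a cell, three of its stars, and sets $J,L\subset[s]$ of size at least $D$. Let $\alpha$ be a label of a cell obtained by filling the first star. For $j\in J$, let $\beta_j$ be a label of the cell obtained by filling the second star with $j$. Define $\gamma_l$, $l\in L$, likewise for the third star. Suppose that any two of these labels on different axes *agree*, meaning that they have the same image when both stars are filled. Then exactly one label of the original cell maps to every $\beta_j$ and every $\gamma_l$.

The *top space* is the label space of $(*,\dots,*)$. The *skeleton* is the scheme with this source whose blocks are the cells with at most two stars, linked by all fillings.

We also need views outside the skeleton. A *probe* is an extra letter $\diamond$ with its own fillings. These must commute with the other fillings, and (L) must remain true in cells that contain $\diamond$. The *ladder* of a probe consists of new blocks

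$$(\diamond^{p-1},*,\sigma)\quad\text{and}\quad(\diamond^{p},\sigma),\qquad 1\le p\le t,\quad\sigma\in[s]^{t-p},$$

with each starred block linked to its $s+1$ fillings. The ladder *ends* at the block $\diamond^t$.

**Proposition 10.** *Suppose $2^t\kappa\le K$. On the skeleton of a cube together with any number of ladders, every $\kappa$-sparse consistent system is induced by a measure with support at most $2^{t-2}\kappa$. Moreover, a measure on the top space with support at most $K$ is zero if its images on all star-free cells are zero.*

The use of three axes follows plane and tensor tests (Raz and Safra, 1997; Ben-Sasson and Sudan, 2006), and the ladder follows the sum-check protocol (Lund et al., 1992). The feature we need here is that the conclusion is exact, even for signed weights and for $\kappa$ much larger than $s^t$.

## 4 Construction of a Multi-Resolution Dictionary

Fix an integer $c\ge2$. Let $F$ be a circuit of fan-in two with at most $N$ wires, where $N$ exceeds a suitable constant. Asymptotic notation may depend on $c$. Set

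$$K=N^c,\qquad \tau=\lceil(c+2)\log N\rceil,\qquad r=\lceil\sqrt{\log N}\rceil+2,\qquad d=\lceil N^{1/(r-1)}\rceil.$$

Call a scheme $\kappa$-*exact* if every $\kappa$-sparse consistent system is induced by a measure with support at most $K$.

### 4.1 The Coarsest Scale

We record a computation in an array $z\in Z=(\mathbb F_2^d)^{\otimes r}$. The slice with first index 1 holds the output string, and the slice with first index 2 holds the wire values. Unused coordinates are zero. Let $Q$ be the map that keeps the first slice and zeroes the rest.

Accepting computations are described by $d^r+1=N^{1+o(1)}$ *constraints* $\chi$, each on a tuple $z_\chi$ of at most three coordinates. One constraint requires acceptance. Each coordinate has one more: a gate rule, a copy rule, a zero rule, or a vacuous rule for an input wire. The arrays satisfying every constraint are exactly the records $z(a)$ of accepted inputs.

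**Proposition 11.** *In polynomial time one can construct a family $\mathcal H$ of linear maps $Z\to\mathbb F_2^{\tau-3}$ that satisfies (3), together with a $2^{-r}K$-exact scheme with source $Z$. The scheme has size $N^{9+o(1)}$ and width $2^{O(\sqrt{\log N}\log\log N)}$. For every $h\in\mathcal H$ and every constraint $\chi$, it contains blocks with maps*

$$z\mapsto(hz,z_\chi)\qquad\text{and}\qquad z\mapsto hQz. \tag{4}$$

We call the blocks in (4) *constraint terminals* and *output terminals*.

### 4.2 Passing to Finer Scales

These labels are still too long to enumerate. We shorten them recursively, in the manner of proof composition (Arora and Safra, 1998).

**Proposition 12.** *Let $t=3(c+1)$ and $\kappa\le K$. Suppose a $\kappa$-exact scheme has width at most $\ell$ and terminals of dimension at most $\tau$. Then in polynomial time one can construct a $2^{-t}\kappa$-exact scheme with the same source and terminals. Its width is at most $\tau+3+\ell/(c+1)$, and its size is larger by a factor of at most $(\log N)^{O(1)}$.*

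Repeated use brings the width close to $\log K$, while the exponent in the number of blocks stays independent of $c$. We then create one column for each label of each block.

**Proposition 13.** *In polynomial time one can construct matrices $C$ and $O$ with entries in $\{0,\pm1\}$ and $m_0$ columns, where $N^c\le m_0\le N^{c+15}$. There are polynomial-time maps $x_0(\cdot)$ and $y_0(\cdot)$ for which the following hold over every field.*

*(a) For accepted $a$, the vector $x_0(a)$ is nonzero and binary, with at most $N^{10}$ ones. The input $a$ can be read from it, and*

$$Cx_0(a)=0,\qquad Ox_0(a)=y_0(F(a)).$$

*Every vector $y_0(b)$ is nonzero and binary.*

*(b) If $Cx=0$ and $\|x\|_0\le N^{c-1}$, then $x$ is a linear combination of the vectors $x_0(a)$ with $a$ accepted.*

*(c) If $F$ is injective, then $\Phi_0=\binom{C}{O}$ has no nonzero null vector with at most $N^{c-1}$ nonzeros.*

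Two standard operations now give Theorem 3. Distance amplification (Alon et al., 1992a) makes every null vector almost fully dense. A rank-preserving compression of the rows (Gabizon and Raz, 2008; Forbes and Shpilka, 2012) then gives full spark.

## 5 Conclusions

Unless injective circuits can always be inverted with polynomial overhead, some full-spark dictionaries defeat every polynomial-size, finite-precision network. They do so at sparsity $n^\epsilon$, although representations are unique up to $n/2$. The obstacle is the absence of suitable weights, so more training data or a better optimizer cannot remove it.

A general guarantee for learned sparse recovery must therefore assume more than spark. It might use structure in the dictionary, as Xin et al. do, or randomness in the signal. Our hard supports encode computations and are far from uniformly random. We also prove no useful bound on the restricted condition number of the hard dictionaries. The range between logarithmic and polynomial sparsity is not resolved here.

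## Appendix

### A.1 Proof of Lemma 7

**(a)** We use Theorem 3.3 of Guruswami, Umans, and Vadhan (2009). Let $P$ be irreducible of degree $\ell$ over $\mathbb F_q$. For polynomials $f$ of degree less than $\ell$ and $i\in\mathbb F_q$, put

$$\pi_i(f)=\big((f^{h^j}\bmod P)(i)\big)_{0\le j<u}.$$

The theorem states that $\sum_i|\pi_i(A)|\ge\big(q-(\ell-1)(h-1)u\big)|A|$ whenever $|A|\le h^u$.

Let $b$ be the least power of two that is at least $\ell\lceil\log K\rceil/\eta$. Take $h=b^c$, $s=q=b^{c+1}$, and $u=\lceil\log K/\log h\rceil$. The loss is at most $\ell u/b\le\eta$, and $e=u\log q$ obeys the stated bound.

Restrict to polynomials with coefficients in $\mathbb F_2$. The maps are $\mathbb F_2$-linear because $h$ is a power of two. The component $j=0$ is $f(i)$, so any $\ell$ maps are jointly injective. In characteristic two, $P$ can be found deterministically in polynomial time (Shoup, 1990).

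**(b)** Arrange a set $A$ of at most $K$ tuples in a prefix tree. At each node, order the children so that their numbers of leaves satisfy $n_1\ge n_2\ge\cdots$. Say that $i$ *deletes* a child if $\pi_i$ maps its symbol to the same value as the symbol of an earlier sibling.

Let $p_j$ be the probability that a uniform $i$ deletes child $j$. Then $p_1=0$, and losslessness gives $\sum_{j\le u}p_j\le\eta u\le2\eta(u-1)$ for $u\ge2$. Summation by parts yields

$$\sum_jp_jn_j\le2\eta\sum_{j\ge2}n_j.$$

A path from the root enters a child other than the first at most $\log K$ times, since each such step at least halves the number of leaves. On average, therefore, at most $2\eta|A|\log K$ leaves lie in deleted subtrees. Any two remaining leaves have different images at the coordinate where their paths separate.

**(c)** Choose a $\tau$-dimensional subspace $U_i\subset\ker\pi_i$. The quotient maps by the $U_i$ are still $(K,\eta)$-lossless.

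We build a $\tau$-dimensional space $V$ one vector at a time. If $\dim V=j$ and $V\cap U_i=0$, a uniform vector lies in $V+U_i$ with probability $2^{j-\tau}$. Exhaustive search thus finds a new vector that preserves trivial intersection for at least a fraction $1-2^{j-\tau}$ of the surviving indices. In total, a fraction at least $\prod_{j\ge1}(1-2^{-j})>1/4$ survives.

In coordinates given by $V$ and a fixed complement, projection onto $V$ along a surviving $U_i$ has the form $\omega+H_i\xi$. Discarding the other indices multiplies the average loss by at most four. $\square$

### A.2 Proof of Proposition 10

The last assertion follows by applying (3) one axis at a time. For the first, we begin with three axes. Call a cell with two, one, or no stars a *face*, a *line*, or a *point*. A face belongs to the axis on which it is filled.

**Lemma 14.** *If $t=3$ and $3\kappa\le K$, then every $\kappa$-sparse consistent system on the skeleton is induced by a measure with support at most $2\kappa$.*

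*Proof.* Put $\eta=1/(512D)$, and consider any nonzero $K$-sparse consistent system. We first find one label of the top space that appears, with a common weight, in most faces of axis 2.

*Step 1: counting.* Let $\nu_p$ be the average support size of the faces on axis $p$, and $\nu_0$ the average support size of the points. Each point lies in one face on each axis, so $\nu_0\le\nu_p$.

By (L) applied twice, the $s^2$ maps from a face to its points are $(K,2\eta)$-lossless. They isolate on average at least a fraction $1-4\eta$ of its support. Isolated elements correspond exactly to the elements of the point's support that have one preimage in the face's support. Hence

$$(1-4\eta)\nu_p\le\nu_0\le\nu_p, \tag{5}$$

and all four averages are positive. On average over points, at most $\nu_0-(1-4\eta)\nu_p\le4\eta\nu_0$ support elements have several preimages on axis $p$.

Call an element of a point's support *clean* if it has exactly one preimage in the support of each of the three faces. The average number of clean elements is at least $(1-12\eta)\nu_0\ge(1-16\eta)\nu_1$.

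There are $s^3$ points and $s\nu_1$ support elements on axis 1. So some element $\alpha$ in the support of some face $(i,*,*)$ has a clean image at $(i,j,l)$ for at least $(1-16\eta)s^2$ pairs $(j,l)$. Let $\mathcal E$ be the set of these pairs, and let $w\ne0$ be the weight of $\alpha$.

*Step 2: agreement.* Fix $(j,l)\in\mathcal E$. Let $\zeta$ be the clean image of $\alpha$, and let $\beta$ and $\gamma$ be its preimages in the supports of $(*,j,*)$ and $(*,*,l)$. Both have weight $w$.

Take the line shared by two of the three faces, and restrict its measure to the labels that map to $\zeta$. Computed from either face, this restriction is one atom of weight $w$. Thus $\alpha,\beta,\gamma$ agree pairwise.

Any support element of $(*,j,*)$ that agrees with $\alpha$ maps to $\zeta$, and so equals $\beta$. Consequently $\beta=\beta_j$ depends only on $j$. Likewise $\gamma=\gamma_l$ depends only on $l$.

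*Step 3: gluing.* View $\mathcal E$ as a bipartite graph. It lacks at most $s^2/(32D)$ edges. Call a vertex *good* if it lacks at most $s/(8D)$ edges. At least $3s/4$ vertices on each side are good.

Choose a set $J$ of $D$ good left vertices. They have at least $7s/8$ common neighbors, of which at least $5s/8\ge D$ are good. Let $L$ consist of $D$ of those good neighbors. Condition (G) gives a unique top label $z$ that maps to $\beta_j$ for $j\in J$ and to $\gamma_l$ for $l\in L$.

At least $7s/8$ left vertices $j$ are adjacent to all of $L$. For each of them, apply (G) to $J\cup\{j\}$ and $L$. By uniqueness the resulting label is $z$, so $z$ maps to $\beta_j$.

*Step 4: subtraction.* Subtract the system induced by an atom of weight $w$ at $z$. The result is consistent, and each support grows by at most one. At least $7/8$ of the faces on axis 2 lose an element, so $\nu_2$ falls by at least $3/4$.

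Now start from a $\kappa$-sparse system and repeat while it is nonzero. At most $4\kappa/3$ subtractions can occur. Throughout, every support has size at most $7\kappa/3\le K$, so Steps 1–3 remain applicable. The process therefore ends at zero, and the sum of the subtracted atoms induces the original system. $\square$

For general $t$, suppose that consistent measures with support at most $\kappa'=2^{p-2}\kappa$ have been defined on all cells with at most $p$ stars, where $2\le p<t$. Take a cell with $p+1$ stars and select three of them. Since $3\kappa'\le K$, Lemma 14 gives a measure on this cell with support at most $2\kappa'$. Its images are correct when a selected star is filled.

If another star is filled, compare the resulting image with the measure already defined there. Their difference has support at most $3\kappa'$. By commutativity, it vanishes under every filling of the first selected star, so it is zero by (3). Induction gives a measure $\mu$ on the top space, with support at most $2^{t-2}\kappa$, that induces the system on the skeleton.

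On a ladder, suppose that the blocks $(\diamond^{p-1},\sigma')$ carry the images of $\mu$. This holds for $p=1$. On the block $(\diamond^{p-1},*,\sigma)$, the given measure minus the image of $\mu$ has support at most $K$ and vanishes under all $s$ ordinary fillings. It is zero by (3). Filling the star with $\diamond$ proves the claim for $(\diamond^p,\sigma)$, and induction on $p$ finishes the proof. $\square$

### A.3 Proof of Proposition 11

Apply Lemma 7(a) with its parameters $(\ell,c,\eta)$ equal to $(d,\,1,\,1/(1024d\log K))$. This gives maps $E_i:\mathbb F_2^d\to\mathbb F_2^e$ with $e=O(\log N)$ and $s=O(d^4\log^4N)$. In particular, $(s+1)^r\le N^{4+o(1)}$.

Define a cube with $r$ axes and top space $Z$, in which filling an axis with $i$ applies $E_i$ along that axis. We check the two conditions with $D=d$. Condition (L) follows from Lemma 7(b).

For (G), let $E_J$ and $E_L$ be the stacked maps, which are injective. Stack the given labels into $\beta$ and $\gamma$. Suppressing all but the second and third selected axes, agreement reads

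$$(I\otimes E_L)\beta=(E_J\otimes I)\gamma.$$

Put $z=(E_J^-\otimes I)\beta$, where $E_J^-$ is a left inverse. Then $(I\otimes E_L)z=\gamma$. It follows that $(E_J\otimes I)z$ and $\beta$ have the same image under the injective map $I\otimes E_L$, so they are equal. Injectivity of $E_J$ gives uniqueness.

For $\sigma\in[s]^r$, write $E_\sigma=E_{\sigma_1}\otimes\cdots\otimes E_{\sigma_r}$. Lemma 7(a) with parameters $(e^r,c,1/4)$ gives $N^{o(1)}$ maps $G_i$ on $\mathbb F_2^{e^r}$. Their outputs have length at most $(c+1+o(1))\log N\le\tau-3$, and we pad them with zeros. Let $\mathcal H=\{G_iE_\sigma\}$. This family satisfies (3), because the $G_i$ do and, by Proposition 10, so do the $E_\sigma$.

Any linear maps $P_1,\dots,P_r$ on $\mathbb F_2^d$ define a probe whose ladder ends at $(P_1\otimes\cdots\otimes P_r)z$. We attach two kinds.

- For each $\sigma$ and each constraint $\chi$, let $P_j$ consist of $E_{\sigma_j}$ and the coordinate functionals for the $j$th indices of the coordinates in $\chi$. The final label contains both $E_\sigma z$ and $z_\chi$.
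- For each $\sigma$, use the probe that ends at $E_\sigma Qz$. It has the required form because $Q$ acts on the first axis alone.

Link the terminals (4) to the ends of these ladders. Proposition 10 shows that the scheme is $2^{-r}K$-exact.

There are at most $N^{5+o(1)}$ ladders, each of size at most $N^{4+o(1)}$ including its terminals. Every label has length at most $\max\{\tau,\,d^2(e+3)^r\}$. These are the stated bounds. $\square$

### A.4 Proof of Proposition 12

*The hash family.* Apply Lemma 7(a) with parameters $(2\tau,\,c,\,1/(4096\log K))$. It gives $(\log N)^{O(1)}$ maps with output length at most $\tau$.

Let $T=(\mathbb F_{2^\tau})^M$, where $M\ge1$ is least such that $\tau M\ge\lceil\ell/t\rceil$. Parts (c) and (b) of the lemma give $\mathbb F_2$-linear maps $H_1,\dots,H_s:T\to T$, with $2\le s\le(\log N)^{O(1)}$, for which the family $(\omega,\xi)\mapsto\omega+H_i\xi$ is $(K,1/512)$-lossless.

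Let $g$ generate $\mathbb F_{2^\tau}^{\times}$. It can be found by exhaustive search. Every nonzero element of $T$ has an orbit of size $2^\tau-1>K$ under multiplication by $g$.

*One cube for each old block.* Split a label $\xi\in Z_v$ into parts $\xi_1,\dots,\xi_t$, each of length at most $\lceil\ell/t\rceil$. Regard each part as an element of $T$. The cube of $v$ has top space $T\oplus Z_v$, and $(\omega,\xi)$ has the label

$$\Big(\omega+\sum_{\sigma_j\ne*}H_{\sigma_j}\xi_j,\ \ (\xi_j)_{\sigma_j=*}\Big) \tag{6}$$

in cell $\sigma$. Call the first component the *tag*. We take $D=1$. Condition (L) follows by treating each value of the untouched parts separately.

For (G), number the three selected axes $1,2,3$, and let $\alpha$ belong to the letter $i$. Agreement with $\alpha$ forces every $\beta_j$ to share its part $\xi_3$, and every $\gamma_l$ to share its part $\xi_2$. Agreement between the $\beta_j$ and the $\gamma_l$ gives a common part $\xi_1$. All other starred parts are common as well.

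Write the tag of $\alpha$ as $\omega+H_i\xi_1$. Agreement with $\alpha$ then makes the tags of $\beta_j$ and $\gamma_l$ equal to $\omega+H_j\xi_2$ and $\omega+H_l\xi_3$. This proves existence. One $\beta_j$ and one $\gamma_l$ determine all the parts and then $\omega$, which proves uniqueness.

For $\sigma\in[s]^t$, write $H_\sigma\xi=\sum_jH_{\sigma_j}\xi_j$. Any linear map $P:Z_v\to T$ is a sum $\sum_jP_j\xi_j$. Using $P_j$ in (6) for the letter $\diamond$ gives a probe, whose ladder ends at $\omega+P\xi$.

*The new scheme.* Take the skeletons of all these cubes, and make three additions.

1. For each old block $v$ and each $\sigma\in[s]^t$, attach the ladder of $gH_\sigma$. Link the cell $\sigma$ to its end by multiplication by $g$.
2. For each old link $\pi$ from $u$ to $v$ and each $\sigma\in[s]^t$, attach the ladder of $H_\sigma\pi$ to the cube of $u$. Link its end by the identity to the cell $\sigma$ in the cube of $v$.
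3. For each old terminal $v$, attach the ladder of an injection $Z_v\to T$. Link its end, by a left inverse, to a new terminal with label space $Z_v$.

An element $z$ of the source receives the labels derived from $(0,\rho_vz)$. These labels respect every link, so this is a scheme with the required terminals.

*Exactness.* Take a $2^{-t}\kappa$-sparse consistent system. By Proposition 10, its restriction to the cube and ladders of $v$ is induced by a measure $\mu_v$ on $T\oplus Z_v$ with support at most $\kappa/4$.

The links in item 1 say that $\mu_v$ has the same image under $\omega+H_\sigma\xi$ as under $g^{-1}\omega+H_\sigma\xi$, for every $\sigma$. By the last assertion of Proposition 10, $\mu_v$ is invariant under $(\omega,\xi)\mapsto(g^{-1}\omega,\xi)$. Its support is too small to contain an orbit with $\omega\ne0$. We may therefore regard $\mu_v$ as a measure on $Z_v$.

The links in item 2 now give $H_\sigma(\pi\mu_u-\mu_v)=0$ for every $\sigma$. The same assertion gives $\pi\mu_u=\mu_v$. So $(\mu_v)$ is a $\kappa$-sparse consistent system on the old scheme, and it is induced by a measure with support at most $K$. Every new block carries an image of some $\mu_v$, so that measure induces the new system too.

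*Size and width.* Each old block or link produces $s^{O(t)}=(\log N)^{O(1)}$ new blocks and links. The width is at most

$$\dim T+2\lceil\ell/t\rceil\le\tau+3\lceil\ell/t\rceil\le\tau+3+\ell/(c+1).\qquad\square$$

### A.5 Proof of Proposition 13

Start with the scheme of Proposition 11, whose width we call $\ell_0$. Apply Proposition 12 exactly $\lceil\log\ell_0\rceil$ times. This is $O(\sqrt{\log N}\log\log N)$ rounds, so the size grows, and the exactness parameter shrinks, by factors $N^{o(1)}$.

The final scheme has size at most $N^{10}$ and is $N^{c-1}$-exact. Its width is at most

$$(1+1/c)(\tau+3)+1\le(c+5)\log N.$$

Every intermediate scheme has a description of polynomial length, so the whole construction takes polynomial time.

Index columns by the pairs $(v,\zeta)$ with $\zeta\in Z_v$. Then $m_0\le N^{c+15}$. Some block has dimension at least $\tau$, so $m_0\ge N^c$. A vector $x$ is now the same thing as a system of measures.

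The rows of $C$ express two requirements. The system must be consistent, and each constraint terminal must give weight zero to every label whose component $z_\chi$ violates $\chi$. The rows of $O$ list the coordinates of the output terminals.

**(a)** Let $x_0(a)$ be the system induced by a unit atom at $z(a)$. It has one nonzero in each block and satisfies $Cx_0(a)=0$. The terminals of the vacuous constraints display the bits of $a$.

For an output string $b$, let $\bar b$ be the array with $b$ in its first slice and zeros elsewhere. Let $y_0(b)$ list the unit atoms at $h\bar b$ for $h\in\mathcal H$. Since $Qz(a)=\overline{F(a)}$, we have $Ox_0(a)=y_0(F(a))$.

**(b)** By exactness, $x$ is induced by a measure $\mu$ on $Z$ with support at most $K$. Let $\mu^\chi$ be its restriction to the arrays that violate $\chi$. The constraint terminals give $h\mu^\chi=0$ for every $h\in\mathcal H$, so $\mu^\chi=0$ by (3). Thus $\mu$ is supported on the records $z(a)$.

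**(c)** If also $Ox=0$, then $hQ\mu=0$ for every $h$, and hence $Q\mu=0$. When $F$ is injective, $Q$ is injective on the records. Therefore $\mu=0$ and $x=0$. $\square$

### A.6 Proof of Theorem 3

Apply Proposition 13 with $c=\lceil50/\epsilon\rceil$.

*Distance amplification.* Let $M$ be the least power of two with $M\ge m_0$. Pad vectors with zeros and index them by $\mathbb F_2^{\log M}$. Put $\lambda=N^{-9}$.

Alon et al. (1992b) construct a multiset $g_0,\dots,g_{\Delta-1}$ in this group, with $\Delta\le(2\log M/\lambda)^2\le N^{19}$, on which every nontrivial character has average at most $\lambda$ in absolute value. These averages are the nontrivial normalized eigenvalues of its Cayley graph. By the expander mixing lemma, at most $\lambda^2M^2/|S|$ vertices have no neighbor in a set $S$. If $|S|>N^{c-1}$, this number is at most $M/N$.

Choose a prime $p\in(N^{20},2N^{20}]$. Define a matrix $B$ with $m=M(p-1)$ rows by

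$$(Bx)_{v,u}=\sum_{j<\Delta}(u^j\bmod p)\,x_{v+g_j},\qquad v\in\mathbb F_2^{\log M},\quad1\le u<p.$$

Any $\Delta$ of the vectors $(u^j\bmod p)_{j<\Delta}$ are independent modulo $p$, and hence over $\mathbb R$. So each vertex with a neighbor in the support of $x$ contributes at least $p-\Delta$ nonzeros. It follows that $B$ is injective, and that for large $N$

$$\|x\|_0>N^{c-1}\quad\Longrightarrow\quad\|Bx\|_0\ge(1-2/N)\,m>n:=\lceil m/R\rceil. \tag{7}$$

Let $B^+=(B^\top B)^{-1}B^\top$. Stack $\Phi_0B^+$ above $I-BB^+$, and clear denominators to obtain an integer matrix $\Phi_1$. Its null space is $B(\ker\Phi_0)$. If $F$ is injective, Proposition 13(c) and (7) show that every $n$ columns of $\Phi_1$ are independent.

*Row compression.* Put $W_{ij}=(2^i\theta)^j$, where $0\le i<n$ and $j$ indexes the rows of $\Phi_1$. For a set $S$ of $n$ columns, the Cauchy–Binet formula gives

$$\det(W\Phi_1)_S=\sum_{|J|=n}\theta^{\sum_{j\in J}j}\prod_{\substack{j,j'\in J\\ j<j'}}(2^{j'}-2^j)\,\det(\Phi_1)_{J,S}.$$

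Suppose the columns in $S$ are independent. The sets $J$ with a nonzero minor are then the bases of a matroid. The row indices are distinct weights, so exactly one basis has maximal total weight. Hence this polynomial in $\theta$ is nonzero.

Its coefficients are integers bounded by $2^{N^{O(1)}}$, uniformly in $S$. By Cauchy's root bound, one sufficiently large $\theta=2^{N^{O(1)}}$ is a root of none of these polynomials. With this choice, $\Phi=W\Phi_1$ is admissible whenever $F$ is injective, and it has polynomial bit length.

*The signals.* Let $x(a)=Bx_0(a)$. It has at most $N^{10}\Delta p\le2N^{49}$ nonzeros, each a positive integer at most $\Delta p\le2N^{39}$. For large $N$ we have $n\ge N^c$, so $n^\epsilon\ge N^{50}$ and $x(a)\in\mathcal X_\epsilon$.

The vector $\Phi_1x(a)$ is a fixed multiple of $(0,y_0(F(a)),0)$. Applying $W$ defines $y(\cdot)$ and proves (2).

Finally, given $F(a)$ and the support of $x(a)$, solve (2) on that support. Full spark makes the solution unique. Apply $B^+$ to obtain $x_0(a)$, and read off $a$. $\square$

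### A.7 Proofs of Theorem 4 and Corollary 5

For Theorem 4, first assume (c). A circuit of size $(|\Phi|+b)^{O(1)}$ can check that $x$ is $k$-sparse and output $\Phi x$. Under the hypothesis of (b) this circuit is injective, and its inverter yields a decoder. So (c) implies (b).

Statement (b) implies (a), because $2n^\epsilon\le n$.

If (a) holds, apply Theorem 3 to an injective circuit $F$. Compose $y(\cdot)$, the decoder for $\Phi$, and the final computation in that theorem. The result is a polynomial-size inverter, which proves (c).

For Corollary 5(a), use the distribution of $x(a)$ with $a$ uniform. The same composition turns a circuit that finds the support into an inverter with at least the same success probability.

For Corollary 5(b), a circuit with exactly one accepted input and empty output is injective. Theorem 3 and the supposed algorithm would find that input. We run this procedure with a time limit and check its answer. Valiant and Vazirani (1986) proved that solving uniquely satisfiable instances in randomized polynomial time implies $\mathrm{NP}=\mathrm{RP}$.

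For Corollary 5(c), apply Proposition 13 with $c\ge16/\epsilon$ to a satisfiability instance with empty output. Then $N^{10}\le m_0^\epsilon$ and $N^{c-1}\ge m_0^{1-\epsilon}$. If the instance is satisfiable, some $x_0(a)$ solves both $Cx=0$ and $\Phi_0x=(0,y_0)$. If it is not, Proposition 13(b) shows that zero is the only null vector of $C$ with at most $N^{c-1}$ nonzeros. Since $y_0\ne0$, the second system then has no solution that sparse. $\square$
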